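# Equal Risk Pricing of At-the-Money Calls under Polyhedral Uncertainty: An Order-Optimal Approximation and PSPACE-Completeness

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the equal risk price of an at-the-money European call on one asset, at zero interest rate, when both parties measure risk by the worst case over a polytope of return paths. Existing Bellman equations are practical when this set is Markovian with a small state. We determine what can be computed without that property.

Suppose that the polytope has $m$ inequalities, contains the origin in its interior, keeps returns at or above $-1/2$, and has asymmetry $\alpha$, where $\alpha=1$ means central symmetry. Linear programming then gives the price within a factor $O(\sqrt{\alpha\log m})$, together with an explicit hedge. For every fixed bound on $\alpha$, improving this factor by more than a universal constant is NP-hard. When $\alpha$ may be as large as the number $K$ of periods, it is PSPACE-complete to decide whether the writer's hedging cost is at least $1-\varepsilon$ or at most $K^{-1/2+\varepsilon}$ times the asset price. Consequently, unless the polynomial hierarchy collapses, hedges within a factor $K^{1/2-\varepsilon}$ of optimal cannot always be represented by circuits of polynomial size.

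## 1 Introduction

Robust option pricing replaces a probabilistic model of returns with a set of plausible paths, and judges a hedge by its worst loss on that set [1, 2]. Much of its appeal is computational, since polyhedral sets often make robust optimization tractable. The writer and the buyer obtain different prices in this way. Equal risk pricing, introduced by Guo and Zhu [17], selects the price at which their optimally hedged risks coincide.

Marzban, Delage and Li [19] showed that for convex risk measures, including worst-case measures, this price is obtained from two separate hedging problems. They derived finite dimensional Bellman equations under a Markovian property. For larger state spaces they pointed to approximate dynamic programming and to the deep learning approach of [8]. This leaves a basic question. Can a plain call be priced and hedged, at least approximately, for a general polyhedral set, or is some structure of the Markovian kind needed?

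A simple example shows how the question arises. Suppose that every sum of at most $L\ge2$ consecutive returns is restricted to $[-\delta,\delta]$, with $\delta\le1/2$. The obvious state consists of the last $L-1$ returns, which is too large for a grid when $L$ is a month of trading days. Our linear program has value $\delta^2\lceil K/L\rceil$ for this set, and it determines the price within a factor $O(\sqrt{\log L})$ for every horizon $K$. With $K=250$, $L=21$ and $\delta=5\%$, it gives an explicit hedge that covers the call at a cost of about $17.3\%$ of the asset price.

Earlier complexity results concern other sources of difficulty. For products of intervals, convex payoffs reduce to a binomial model [2, 18]. PSPACE-hardness is known for compound options with many layers [4], and for multistage robust problems with discrete decisions and discrete uncertainty [15, 16]. Here the payoff is a call, there is one continuous decision per period, and the uncertainty set is convex.

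The closest geometric problem is that of maximizing the Euclidean norm over a symmetric polytope. Semidefinite programming approximates it within $O(\sqrt{\log m})$ [20], and no constant factor is possible unless P = NP [5]. That hardness result does not apply directly to hedging, because the worst-case market must be a martingale and cannot choose the signs of its moves. The use of asymmetry to measure the quality of simple policies in robust optimization goes back to work such as [3].

Our contributions, all for the at-the-money call in the setting of Section 2, are the following.

- We approximate the equal risk price in polynomial time within $O(\sqrt{\alpha\log\Delta})$, where $\Delta\le m$ is the largest number of inequalities involving one return. The dual of the linear program gives a hedge with the same guarantee. No Markovian property is used.
- We prove that $\sqrt{\alpha\log m}$ is the correct order, for every fixed bound on $\alpha$, unless P = NP.
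- We prove that it is PSPACE-complete to tell whether the call costs almost nothing to hedge or almost as much as the asset. When $\alpha$ and $m$ are polynomial in $K$, the best polynomial time ratio is therefore $K^{1/2}$, up to factors $K^{\varepsilon}$, unless P = PSPACE.
- We deduce a limit on approximate dynamic programming and deep hedging. Unless the polynomial hierarchy collapses, good policies of polynomial size do not exist for all polytopes, however much time is spent searching for them.

Section 2 presents the model. Section 3 gives the approximation and the hedge. Section 4 states the hardness results and the steps that lead to them, and Section 5 concludes. Proofs are collected in the appendices.

## 2 The Equal Risk Pricing Framework with Polyhedral Sets

### 2.1 The Model

We use the worst-case model of [19, Section 4], with zero interest rate and $S_0=1$. Given returns $r\in\mathbb R^K$, the asset price is $S_k=\prod_{l\le k}(1+r_l)$. Throughout, a *polytope* is a bounded set with rational data of the form

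$$\mathcal U=\{r\in\mathbb R^K : a_i^Tr\le1,\ i=1,\dots,m\}.\tag{1}$$

Every rational polytope with the origin in its interior can be written in this way. The input to an algorithm is the list of vectors $a_i$.

**Assumption 2.1.** A polytope used as an uncertainty set is contained in $[-1/2,\infty)^K$.

**Definition 1.** (Asymmetry) The asymmetry of $\mathcal U$ is

$$\alpha(\mathcal U):=\max_i\max_{r\in\mathcal U}(-a_i^Tr)=\min\{\alpha:-\mathcal U\subseteq\alpha\,\mathcal U\}.$$

It is computed by $m$ linear programs. It is at least 1, with equality exactly when $\mathcal U=-\mathcal U$.

A hedge consists of bounded Borel functions $\zeta_k(r_{1:k})$, giving the amounts invested in the asset. At price $p$, the minimal risks of the writer and the buyer are

$$\varrho^w(p)=\inf_\zeta\sup_{r\in\mathcal U}\Big[(S_K-1)^+-p-\sum_{k=1}^K\zeta_{k-1}r_k\Big],$$

$$\varrho^b(p)=\inf_\zeta\sup_{r\in\mathcal U}\Big[p-(S_K-1)^+-\sum_{k=1}^K\zeta_{k-1}r_k\Big].$$

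The equal risk price $p^*$ solves $\varrho^w(p^*)=\varrho^b(p^*)$. We write $W(\mathcal U):=\varrho^w(0)$ for the writer's hedging cost. Holding one share shows that $W(\mathcal U)\le1$.

### 2.2 Martingale Laws and the No-arbitrage Subset

For a polytope $P$, let $\mathcal M(P)$ be the set of laws on $P$ under which the coordinates are martingale differences. Define

$$V(P):=\max_{Q\in\mathcal M(P)}\mathbb E_Q\|x\|_2^2 .$$

Let $\mathcal U^\circ$ be the set of paths $r$ such that $(r_{1:k},0,\dots,0)\in\mathcal U$ for every $k\le K$. This is the no-arbitrage subset of [19, Appendix D.1]. A set with $\mathcal U=\mathcal U^\circ$ satisfies the bounded conditional market risk assumption of that paper.

**Lemma 2.1.** *For every uncertainty set:*

1. *$p^*=W(\mathcal U)/2$.*
2. *$W(\mathcal U)=\max_{Q\in\mathcal M(\mathcal U)}\mathbb E_Q(S_K-1)^+$.*
3. *$\mathcal U^\circ$ has at most $Km$ inequalities, $\alpha(\mathcal U^\circ)\le\alpha(\mathcal U)$, and $W(\mathcal U^\circ)=W(\mathcal U)$.*

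The second statement is a simple case of pathwise superhedging duality [7].

**Remark 1.** Put-call parity gives the same price for the at-the-money put. If $\mathcal U=\mathcal U^\circ$, then $p^*$ is also the price of the American call without commitment, in the sense of [19]. Indeed, a European hedge covers exercise at date $k$, since the path stopped at $k$ lies in $\mathcal U$. The constant path keeps the buyer's minimal risk equal to $p$ under every exercise policy.

## 3 A Linear Programming Approximation

Consider the following linear program and its dual:

$$\Lambda:=\max_{x\ge0}\Big\{\sum_kx_k:\sum_ka_{ik}^2x_k\le1\ \forall i\Big\}=\min_{\lambda\ge0}\Big\{\sum_i\lambda_i:\sum_i\lambda_ia_{ik}^2\ge1\ \forall k\Big\}.\tag{2}$$

The variable $x_k$ is a variance assigned to period $k$. Since $\mathcal U$ is bounded, each return has a positive coefficient in some inequality and a negative one in another. Hence $0<\Lambda<\infty$, and

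$$\Delta:=\max_k|\{i:a_{ik}\ne0\}|$$

satisfies $2\le\Delta\le m$. We write $\alpha$ for $\alpha(\mathcal U)$. Unless stated otherwise, $c$ and $C$ denote positive universal constants, which may change from line to line.

**Theorem 3.1.** *Under Assumption 2.1,*

$$c\min\Big\{1,\sqrt{\Lambda/\log\Delta}\Big\}\le W(\mathcal U)\le\min\Big\{1,\ 2\sqrt{\alpha\Lambda},\ C\sqrt{K\Lambda}\,\log(2\alpha)\Big\}.$$

*Consequently, one can compute in polynomial time a price $\hat p$ such that*

$$p^*\le\hat p\le C\sqrt{\log\Delta}\ \min\{\sqrt\alpha,\ \sqrt K\log(2\alpha)\}\ p^*.$$

Program (2) is the analogue of the semidefinite relaxation in [20]. It is linear because martingale differences are orthogonal. The parameter $\Delta$ replaces $m$ because the market can skip any period that would endanger a constraint.

The bound involving $\sqrt\alpha$ comes with a hedge. Let $Y_k^i:=\sum_{l\le k}a_{il}r_l$.

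**Proposition 3.2.** *Let $\lambda$ be optimal in (2) and let $\gamma\ge1$. Starting from capital $1/(4\gamma)+\gamma\alpha\Lambda$, the hedge*

$$\zeta_{k-1}=\big(\tfrac12+\gamma\big)S_{k-1}-\gamma+\gamma\sum_i\lambda_ia_{ik}\big(1-\alpha-2Y^i_{k-1}\big)$$

*covers $(S_K-1)^+$ on every path of $\mathcal U$. Moreover, $W(\mathcal U)\le2\sqrt{V(\mathcal U)}$.*

If $\alpha\Lambda\le1/4$, the best choice of $\gamma$ gives capital $\sqrt{\alpha\Lambda}$. Otherwise the writer holds one share. Bounding a call by realized variance is a familiar idea [12, 21]. The additional step here is that the dual solution hedges realized variance itself, using a rule that is affine in past returns.

## 4 The Limits of Approximation

### 4.1 Hardness of Pricing and Hedging

The hard sets in this section lie in $[-1/4,1/4]^K$ and equal their own no-arbitrage subsets.

**Theorem 4.1.** *There is a universal constant $C$ with the following property. For every fixed $\bar\alpha\ge1$, it is NP-hard to distinguish*

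$$W(\mathcal U)\ge\tfrac12\qquad\text{from}\qquad W(\mathcal U)\le\frac{C}{\sqrt{\bar\alpha\log m}}$$

*among uncertainty sets with $\alpha(\mathcal U)\le\bar\alpha$.*

Together with Theorem 3.1, this identifies $\Theta(\sqrt{\bar\alpha\log m})$ as the best polynomial time ratio on this class, unless P = NP.

**Theorem 4.2.** *For every fixed $\varepsilon\in(0,1/2)$, it is PSPACE-complete to distinguish*

$$W(\mathcal U)\ge1-\varepsilon\qquad\text{from}\qquad W(\mathcal U)\le K^{-1/2+\varepsilon}.$$

*This holds even when $\alpha(\mathcal U)\le K$ and $m$ is bounded by a polynomial in $K$.*

The equal risk price always lies in $[0,1/2]$, so the answer $1/4$ has error at most $1/4$. Unless P = PSPACE, no polynomial time algorithm guarantees a smaller constant additive error.

PSPACE-hardness also restricts which hedges can be written down. We say that *succinct hedges achieve ratio $\phi$* if the following holds. For every $\mathcal U$ and every precision $b$, there is a Boolean circuit, of size polynomial in $b$ and the encoding length of $\mathcal U$, that maps $(k,r_{1:k})$ to a rational position $\zeta_k$. With capital $\phi\,W(\mathcal U)$, this hedge must cover the call on all paths in $\mathcal U\cap2^{-b}\mathbb Z^K$. The circuit is only required to exist.

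**Corollary 4.3.** *If succinct hedges achieve ratio $K^{1/2-\varepsilon}$ for some $\varepsilon>0$, then $\mathrm{PSPACE}=\Sigma_2^p$.*

This applies in particular to neural networks of polynomial size and precision whose operations are computable in polynomial time.

### 4.2 From Variance Gaps to Price Gaps

Both theorems are obtained from hard instances for $V$.

**Definition 2.** (Gap instance) For $G>1$, a $G$-gap instance is a polytope $P\subseteq\{x\in\mathbb R^n:\|x\|_1\le1/2\}$ together with a rational $v\in(0,1/4]$. It is promised to be either a *yes-instance*, with $V(P)\ge v$, or a *no-instance*, with $V(P)\le v/G$. A *size bound* is an integer $N$ that bounds both the encoding length and $1/v$. All reductions must produce instances with polynomial size bounds.

**Lemma 4.4.** *Fix $L\ge1$. From a $G$-gap instance one can construct in polynomial time an uncertainty set $\mathcal U=\mathcal U^\circ\subseteq[-1/4,1/4]^K$, with $K=n\lceil L/v\rceil$ and $\alpha(\mathcal U)\le\alpha(P)$. It satisfies $W(\mathcal U)\ge1-e^{-L/128}$ for a yes-instance, and $W(\mathcal U)\le\sqrt{(L+1)/G}$ for a no-instance.*

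The next lemma is the main device. It chains copies of $P$ so that the moves in one copy determine the scale of the next. The scale is a positive martingale, and a difference in variance becomes a difference in its exponential growth. All constraints remain linear, and their number only adds up along the chain.

**Lemma 4.5.** *Let $(P,v)$ be a $G$-gap instance with size bound $N$.*

*(a) For every integer $A\ge2$, one can construct in time polynomial in $N$ and $A$ an instance $(P',v')$ with the same answer and with*

$$G'=\frac{GA}{16\,(2A)^{9/G}},\qquad v'=\frac v{32A},\qquad\alpha(P')\le2A\,\alpha(P),$$

*provided that $G'>1$. Its dimension is at most $10n\log(2A)/v$.*

*(b) If $G>1$ and $G'>1$ are constants, one can construct in polynomial time a $G'$-gap instance with the same answer. The asymmetry increases by a factor depending only on $G$ and $G'$.*

We apply these lemmas to two sources of instances.

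**Proposition 4.6.** *Satisfiability reduces in polynomial time to gap instances with $\alpha(P)=1$ and $G\ge c\log N$, where the size bound $N$ is at least the input length.*

**Proposition 4.7.** *There are constants $G>1$ and $\alpha_0$ such that deciding $G$-gap instances with $\alpha(P)\le\alpha_0$ is PSPACE-hard.*

The first construction hashes labels into buckets, in the tradition of reductions from label cover to covering and congestion problems [9, 14]. The second encodes a game against a random opponent [10]. The player's choices become magnitudes of returns, and the opponent's coin tosses become signs.

## 5 Conclusion

For an at-the-money call and a polyhedral set of bounded asymmetry, the best polynomial time approximation of the equal risk price has order $\sqrt{\alpha\log m}$, unless P = NP. A linear program attains this order and supplies a hedge. With growing asymmetry, even a very coarse estimate of the price is PSPACE-hard to obtain. Accurate and efficient methods must therefore use some structure beyond convexity and a short description of the set. The Markovian property of [19], with a small state, is one such structure.

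These are worst-case results, and we have not optimized their constants. We do not determine the best ratio in terms of $K$ when the asymmetry is exponentially large. We also leave open the approximation of options far from the money, and whether the problem in Theorem 4.1 is PSPACE-hard.

## A Proofs for Section 2

### A.1 Proof of Lemma 2.1

The buyer's risk is at most $p$ with $\zeta=0$. It is at least $p$ because $0\in\mathcal U$. Thus $\varrho^b(p)=p$, while $\varrho^w(p)=W-p$. This proves the first statement.

Trading gains have mean zero under each $Q\in\mathcal M(\mathcal U)$, so $W\ge\mathbb E_Q(S_K-1)^+$. For the converse, restrict to continuous hedges and replace the supremum over paths with a maximum over all laws on $\mathcal U$. These laws form a weakly compact convex set, and the expected loss is affine and continuous in each argument. The minimax theorem [22] lets us exchange the infimum and the maximum. The inner infimum is then $-\infty$ unless $Q\in\mathcal M(\mathcal U)$. This proves the second statement.

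Under $Q\in\mathcal M(\mathcal U)$, convexity gives $(r_{1:k},0,\dots,0)=\mathbb E_Q[r\mid r_{1:k}]\in\mathcal U$ almost surely. Hence $\mathcal M(\mathcal U)=\mathcal M(\mathcal U^\circ)$. Truncating the vectors $a_i$ gives $Km$ inequalities for $\mathcal U^\circ$. Finally, if $r\in\mathcal U^\circ$, every truncation of $-r/\alpha(\mathcal U)$ lies in $\mathcal U$, so $\alpha(\mathcal U^\circ)\le\alpha(\mathcal U)$. ∎

## B Proofs for Section 3

We use the following consequence of Hölder's inequality:

$$\mathbb E|Z|\ge(\mathbb EZ^2)^{3/2}/(\mathbb EZ^4)^{1/2}.\tag{3}$$

### B.1 Proof of Proposition 3.2

We have $y-\log(1+y)\le y^2$ for $y\ge-1/2$. It follows that, for $|t|\le1/2$,

$$\sup_{S>0}\big[t(S-1)-(S-1-\log S)\big]=-t-\log(1-t)\le t^2.$$

Taking $t=\pm1/(2\gamma)$ gives $|S-1|/2\le1/(4\gamma)+\gamma(S-1-\log S)$. Also $-\log S_K\le-\sum_kr_k+\|r\|_2^2$, and $S_K-1=\sum_kS_{k-1}r_k$. Since $(S-1)^+=(S-1)/2+|S-1|/2$, we obtain

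$$(S_K-1)^+\le\frac1{4\gamma}+\sum_k\Big[\big(\tfrac12+\gamma\big)S_{k-1}-\gamma\Big]r_k+\gamma\|r\|_2^2.\tag{4}$$

On $\mathcal U$ we have $-\alpha\le Y_K^i\le1$, so $(Y^i_K)^2\le\alpha+(1-\alpha)Y_K^i$. Dual feasibility gives

$$\begin{aligned}\|r\|_2^2&\le\sum_i\lambda_i\sum_ka_{ik}^2r_k^2=\sum_i\lambda_i\Big[(Y_K^i)^2-2\sum_kY^i_{k-1}a_{ik}r_k\Big]\\&\le\alpha\Lambda+\sum_kr_k\sum_i\lambda_ia_{ik}\big(1-\alpha-2Y^i_{k-1}\big).\end{aligned}$$

Substituting into (4) proves the claim about the hedge.

Taking expectations in (4) and using Lemma 2.1 gives $W\le1/(4\gamma)+\gamma V(\mathcal U)$. If $V(\mathcal U)\le1/4$, take $\gamma=1/(2\sqrt{V(\mathcal U)})$. Otherwise $W\le1\le2\sqrt{V(\mathcal U)}$. ∎

### B.2 Proof of Theorem 3.1

**Step 1 (Upper bounds).** Proposition 3.2 and $W\le1$ give $W\le\min\{1,2\sqrt{\alpha\Lambda}\}$.

For the remaining bound we use Davis's inequality [11]. It states that, for a martingale starting at zero, the expected maximum absolute value and the expected square function are comparable up to universal constants.

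Fix $Q\in\mathcal M(\mathcal U)$. Let $\tau$ be the first date with $S_k\ge2$, or $K$ if there is none. Then $(1-S_K)^+\le|S_\tau-1|$, and hence

$$\mathbb E(S_K-1)^+=\mathbb E(1-S_K)^+\le\mathbb E|S_\tau-1|\le C\,\mathbb E\|r\|_2.$$

The process $1-Y^i$ is a martingale with mean 1 and values in $[0,1+\alpha]$. Integrating Doob's maximal inequality gives $\mathbb E\max_k|Y^i_k|\le2+\log(1+\alpha)$. Choose a basic optimal $\lambda$, which has at most $K$ nonzero entries. A second use of Davis's inequality gives

$$\mathbb E\|r\|_2\le\sum_i\sqrt{\lambda_i}\ \mathbb E\Big(\sum_ka_{ik}^2r_k^2\Big)^{1/2}\le C\sqrt{K\Lambda}\,\log(2\alpha).$$

**Step 2 (A martingale in $\mathcal U$).** Let $x$ be optimal in (2), and put

$$\theta^2=8\log(16\Delta),\qquad\beta^2=\min\{\Lambda/\theta^2,1/4\},\qquad b_k=\beta\sqrt{x_k/\Lambda}.$$

Then $\sum_kb_k^2=\beta^2$ and $\sum_ka_{ik}^2b_k^2\le\theta^{-2}$ for each $i$.

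With independent fair signs $\epsilon_k$, define $r_k=\epsilon_kb_kI_k$ recursively. Here $I_k$ is the indicator that $Y^i_{k-1}\le1/2$ for every $i$ with $a_{ik}\ne0$. Each $Y^i$ changes only when it is at most $1/2$, and then by at most $1/\theta\le1/2$. Hence $r\in\mathcal U$, and its law belongs to $\mathcal M(\mathcal U)$. Azuma's inequality gives

$$\mathbb P(I_k=0)\le\Delta e^{-\theta^2/8}=1/16.$$

**Step 3 (The value of the call).** We have $\mathbb ES_k^2\le e^{\beta^2}\le2$ and $\mathbb ES_k^4\le e^{7\beta^2}$. By Cauchy–Schwarz, $\mathbb E[S_{k-1}I_k]\ge1-\sqrt2/4\ge1/2$. For $Z=S_K-1=\sum_kS_{k-1}\epsilon_kb_kI_k$, it follows that

$$\mathbb EZ^2=\sum_kb_k^2\,\mathbb E[S_{k-1}^2I_k]\ge\beta^2/4.$$

Burkholder's square function inequality [6] and Minkowski's inequality give

$$\mathbb EZ^4\le C\Big(\sum_kb_k^2\|S_{k-1}\|_4^2\Big)^2\le C\beta^4.$$

By (3), $W\ge\mathbb EZ^+=\mathbb E|Z|/2\ge c\beta$. This is the lower bound.

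Finally, take for $\hat p$ a rational number between one half of the upper bound and the upper bound itself. ∎

## C Proofs for Section 4

Taylor's formula gives

$$\sqrt{1+y}\le1+y/2-y^2/16\qquad\text{for }|y|\le1/2.\tag{5}$$

In a yes-instance, we can scale an optimal law toward the origin. We therefore fix a law $Q^*\in\mathcal M(P)$ with $\mathbb E_{Q^*}\|x\|_2^2=v$.

### C.1 Proof of Lemma 4.4

Let $B=\lceil L/v\rceil$, and let $\mathcal U$ be the no-arbitrage subset of the product of $B$ consecutive copies of $P/2$. Lemma 2.1 gives the bound on the asymmetry, and it allows us to compute $W$ on the product itself.

Under any martingale law, the conditional law of each block given the earlier blocks belongs to $\mathcal M(P/2)$. In a no-instance, $V(\mathcal U)\le Bv/(4G)\le(L+1)/(4G)$. Proposition 3.2 gives the stated bound.

In a yes-instance, use independent blocks $x/2$ with $x\sim Q^*$. Let $R=\prod_k(1+x_k/2)$ be the gross return of one block. All its partial products lie in $[3/4,e^{1/4}]$. Thus $\mathbb ER=1$, $|R-1|\le1/2$, and

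$$\operatorname{Var}R\ge\frac9{16}\cdot\frac v4\ge\frac v8.$$

By (5), $\mathbb E\sqrt R\le1-v/128$. Therefore

$$W\ge1-\mathbb E\min\{S_K,1\}\ge1-\mathbb E\sqrt{S_K}\ge1-e^{-L/128}.\qquad∎$$

### C.2 Proof of Lemma 4.5

**Step 1 (The chain).** Let $a_i$ describe $P$, and fix integers $t\ge1$ and $A\ge2$. For blocks $x^1,\dots,x^{t+1}\in\mathbb R^n$, put $z_\ell=1+\sum_{j\le\ell}\mathbf 1^Tx^j$. Impose the linear constraints

$$a_i^Tx^\ell\le z_{\ell-1}\quad(\text{all }i,\ 1\le\ell\le t+1),\qquad z_\ell\le A\quad(1\le\ell\le t).$$

By induction, $z_{\ell-1}>0$, $x^\ell\in z_{\ell-1}P$, and $z_\ell/z_{\ell-1}\in[1/2,3/2]$. Let $P'$ be the set of vectors

$$\frac1{2A}\big(x^1/t,\dots,x^t/t,\ x^{t+1}\big)$$

that arise in this way. Their $\ell_1$ norms are at most $1/2$.

In the form (1), the constraints read $a_i^Tx^\ell-(z_{\ell-1}-1)\le1$ and $(z_\ell-1)/(A-1)\le1$. Their left sides are at least $-(\alpha(P)+1)A$. Hence $\alpha(P')\le2A\,\alpha(P)$.

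**Step 2 (All martingale laws).** Write $V=V(P)$. Under a law in $\mathcal M(P')$, the conditional law of $x^\ell/z_{\ell-1}$ given the earlier blocks belongs to $\mathcal M(P)$. Thus

$$\mathbb E\|x^\ell\|_2^2\le V\,\mathbb Ez_{\ell-1}^2,\qquad\mathbb Ez_\ell^2=\mathbb Ez_{\ell-1}^2+\mathbb E\|x^\ell\|_2^2.$$

Consequently $\mathbb Ez_\ell^2\le(1+V)^\ell$, and

$$V(P')\le\frac{V(1+V)^t}{2A^2}.\tag{6}$$

**Step 3 (A law for yes-instances).** Take independent $X^\ell\sim Q^*$, and put $\tilde z_\ell=\prod_{j\le\ell}(1+\mathbf 1^TX^j)$. Each $\mathbf 1^TX^j$ has mean zero, variance $v$, and absolute value at most $1/2$.

Let $\tau$ be the first index with $\tilde z_\ell>A/2$. For $\ell\le t$, set $x^\ell=z_{\ell-1}X^\ell$ if $\ell\le\tau$, and $x^\ell=0$ otherwise. Set $x^{t+1}=z_tX^{t+1}$. Then $z_\ell=\tilde z_{\ell\wedge\tau}\le3A/4$ for $\ell\le t$. The constraints hold, and

$$V(P')\ge\frac{v\,\mathbb Ez_t^2}{4A^2}.\tag{7}$$

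**Step 4 (Part (a)).** Choose $t$ with $8\log(2A)\le tv\le9\log(2A)$. In a yes-instance, (5) gives $\mathbb E\sqrt{\tilde z_t}\le e^{-tv/16}\le(2A)^{-1/2}$. Hence

$$1=\mathbb Ez_t\le A\,\mathbb P(\tau\le t)+\sqrt{A/2}\ \mathbb E\sqrt{\tilde z_t}\le A\,\mathbb P(\tau\le t)+\tfrac12.$$

So $\mathbb P(\tau\le t)\ge1/(2A)$ and $\mathbb Ez_t^2\ge A/8$. By (7), $V(P')\ge v/(32A)=v'$.

In a no-instance, (6) gives

$$V(P')\le\frac{v\,(2A)^{9/G}}{2GA^2}=\frac{v'}{G'}.$$

The dimension is $n(t+1)\le10n\log(2A)/v$.

**Step 5 (Part (b)).** For a large constant integer $L$, take

$$t=\lceil L/v\rceil,\qquad A=\lceil8e^{10(L+1)}\rceil,\qquad v'=\frac{v(1+v)^t}{8A^2}.$$

In a yes-instance, $\mathbb E\tilde z_t^4\le(1+9v)^t\le e^{10(L+1)}$. Doob's inequality gives $\mathbb P(\tau\le t)\le2/A$. By Cauchy–Schwarz,

$$\mathbb Ez_t^2\ge\mathbb E\tilde z_t^2-\mathbb E[\tilde z_t^2;\tau\le t]\ge(1+v)^t-\tfrac12\ge\tfrac12(1+v)^t.$$

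Thus $V(P')\ge v'$ by (7). In a no-instance, (6) gives

$$\frac{V(P')}{v'}\le4\Big(\frac{1+v/G}{1+v}\Big)^t\le4e^{-L(1-1/G)/2}.$$

This is at most $1/G'$ for a sufficiently large constant $L$. ∎

### C.3 Proof of Proposition 4.6

A label cover instance consists of a bipartite multigraph $(X,Y,E)$ without isolated vertices, label sets $\Sigma_u\subseteq\Sigma$ for $u\in X$, a label set $\Sigma'$ for $Y$, and maps $\pi_e:\Sigma_u\to\Sigma'$ for $e=(u,y)$. A labeling satisfies $e$ if $\pi_e$ sends the label of $u$ to that of $y$. Its value is the fraction of edges satisfied.

We use [13, Corollary 1.4]. *For every constant $\kappa>0$, it is NP-hard to decide whether an instance of size $n$, with alphabet size at most $n$, has optimal value 1 or at most $(\log n)^{-\kappa}$.* If the maps are partial, we discard every label of $u$ on which an incident map is undefined. This preserves value 1 and cannot increase the value.

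Take $\kappa=5$, and let $s$ be the power of two in $[\log_2n,2\log_2n)$. Double some edges so that every degree in $Y$ is a power of two. This at most doubles the value. By padding we may assume that $n$ is large, so a no-instance has value at most $s^{-4}$.

Whenever $T$ is a power of two, polynomials of degree at most three over a binary field give a list of $\mathrm{poly}(M,T)$ maps from $\{1,\dots,M\}$ to $\{1,\dots,T\}$. A uniformly drawn member has uniform, four-wise independent values. We call these *standard lists*.

**Step 1 (The polytope).** There is a coordinate $x_{u,\ell}$ for each $u\in X$ and $\ell\in\Sigma_u$. For $t\in\{1,2,4,\dots,s\}$, put $D=(s/t)^2$. For every such $t$ and every $y\in Y$, let the following range over standard lists:

- a tuple $(e_1,\dots,e_D)$ of edges at $y$;
- a map $h:\Sigma'\to\{1,\dots,t\}$;
- a map $g:\Sigma\to\{-1,1\}$.

For each choice, impose

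$$\sum_{j=1}^t\max_{i\le D}|Z_j(e_i)|\le1,\qquad Z_j(e):=\sum_{\ell:\,h(\pi_e(\ell))=j}g(\ell)\,x_{u,\ell},\tag{8}$$

where $u$ is the endpoint of $e$ in $X$. Each such constraint expands into $(2D)^t\le2^{3s}\le n^6$ linear inequalities. The resulting set is symmetric and has a description of polynomial size.

**Step 2 (Yes-instances).** Take a labeling that satisfies all edges. Give the coordinate of each chosen label an independent fair sign, and set the other coordinates to zero. All edges at $y$ project to the same label, so exactly one term of the sum in (8) is nonzero, and it equals 1. This is a feasible martingale law with $\|x_u\|_2^2=1$ for every $u$.

**Step 3 (Averaging over signs).** Now fix any feasible $x$. For $e=(u,y)$, put $\mu_e(b)=\sum_{\ell:\pi_e(\ell)=b}x_{u,\ell}^2$. Over the choice of $g$, four-wise independence gives $\mathbb EZ_j^4\le3(\mathbb EZ_j^2)^2$. Averaging (8) and using (3), we obtain

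$$\sum_{j=1}^t\max_{i\le D}\Big(\sum_{b:\,h(b)=j}\mu_{e_i}(b)\Big)^{1/2}\le\sqrt3\tag{9}$$

for every listed tuple and every listed $h$. With $t=1$, this gives $\|x_u\|_2^2=\sum_b\mu_e(b)\le3$. In particular, the feasible set is bounded.

**Step 4 (Light labels).** For an edge $e$, let $q$ be the sum of those $\mu_e(b)$ that are below $16/s^2$. Use (9) with $t=s$ and $D=1$. The part $F_j$ of this sum that falls in bucket $j$ satisfies

$$\mathbb EF_j=\frac qs,\qquad\mathbb EF_j^2\le\frac qs\Big(\frac qs+\frac{16}{s^2}\Big).$$

Applying (3) to $\sqrt{F_j}$ and averaging (9) over $h$ gives $q^2\le3q/s+48/s^2$. Hence $q\le9/s$.

**Step 5 (Heavy labels in no-instances).** Define $H_t(e)=\{b:\mu_e(b)\ge16/t^2\}$. For a listed tuple, let $H=\bigcup_iH_t(e_i)$ and $\nu=|H|/t$. By (9), every listed $h$ maps $H$ into at most $t/2$ buckets. By pairwise independence and the second moment inequality, each bucket is hit with probability at least $\nu/(1+\nu)$. Therefore $\nu\le1$, that is,

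$$\Big|\bigcup_{i\le D}H_t(e_i)\Big|\le t.\tag{10}$$

Consider the following independent random choices. Give $u$ the label $\ell$ with probability $x_{u,\ell}^2/3$. For $y$, choose a uniform incident edge $e'$, and then the label $b$ with probability $\mu_{e'}(b)/3$. Assign any remaining probability arbitrarily.

Let $e$ be a uniform edge, and let $e'$ be a uniform edge with the same endpoint in $Y$. The expected value of the labeling is at least $\frac19\mathbb E\sum_b\mu_e(b)\mu_{e'}(b)$, and it is at most $s^{-4}$. Hence

$$\mathbb E|H_t(e)\cap H_t(e')|\le t^4/s^4.$$

Now choose $y$ with probability proportional to its degree, and choose a listed tuple uniformly. Its edges are uniform and pairwise independent given $y$. The Bonferroni inequality and (10) give

$$t\ge D\,\mathbb E|H_t(e)|-\frac{D^2t^4}{2s^4},\qquad\text{so}\qquad\mathbb E|H_t(e)|\le\frac{2t^3}{s^2}.$$

If $\mu_e(b)\ge16/s^2$, let $t$ be the smallest power of two with $b\in H_t(e)$. Then $t\ge2$ and $\mu_e(b)<64/t^2$. The expected sum of these heavy values is therefore at most

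$$\sum_{t\in\{1,2,4,\dots,s\}}\frac{64}{t^2}\cdot\frac{2t^3}{s^2}\le\frac{256}s.$$

With Step 4, and writing $d_u$ for the degree of $u$, we conclude that $\sum_ud_u\|x_u\|_2^2\le265|E|/s$ for every feasible $x$.

**Step 6 (Scaling).** Multiply the coordinates of $u$ by $\lceil\sqrt{d_u}\rceil$, whose square lies in $[d_u,4d_u]$. Then $V\ge|E|$ for a yes-instance and $V\le1060|E|/s$ for a no-instance. Dividing all coordinates by a sufficiently large, polynomially bounded integer gives the normalization of Definition 2. The gap is $s/1060$, and we may take $N=n^{O(1)}$. ∎

### C.4 Proof of Proposition 4.7

Consider a formula in conjunctive normal form with $M$ nonempty clauses, each with at most $q$ literals. Its variables are assigned in a fixed order. Each is set either by a player who sees the earlier values or by a fair coin. Let $\mathrm{OPT}$ be the largest expected number of satisfied clauses.

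We use the theorem of Condon, Feigenbaum, Lund and Shor [10] in the following form. *There are constants $q$ and $\delta>0$ for which it is PSPACE-hard to distinguish $\mathrm{OPT}=M$ from $\mathrm{OPT}\le(1-\delta)M$.* This is their characterization of PSPACE by debates against a random opponent, with the verifier's constant-size tests written as clauses.

**Step 1 (The polytope).** Remove unused variables. Introduce coordinates in the order of the variables, and associate a function $T\ge0$ with each literal.

- A coin variable $\xi_i$ has one coordinate $x_i\in[-1,1]$. Put $T(\xi_i)=(1+x_i)/2$ and $T(\neg\xi_i)=(1-x_i)/2$.
- A player variable $\xi_i$ has two coordinates, with $|x_i^+|+|x_i^-|\le1$. Put $T(\xi_i)=1-|x_i^-|$ and $T(\neg\xi_i)=1-|x_i^+|$.

After these, introduce one coordinate $y_J$ for each clause $J$, subject to

$$|y_J|\le1,\qquad|y_J|\le\sum_{\ell\in J}T(\ell).$$

The second constraint expands into at most $2^{q+1}$ linear inequalities, each with slack at least $1/2$ at the origin. All coordinates lie in $[-1,1]$, so the asymmetry is at most $2(q+1)$.

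Let $d_i$ be the number of occurrences of $\xi_i$. Multiply its coordinates by $\omega_i=\lceil\sqrt{d_i}\rceil$, which leaves the asymmetry unchanged, and call the result $P$. Put $\Omega=\sum_i\omega_i^2\le4qM$. We claim that

$$V(P)=\Omega+\mathrm{OPT}.\tag{11}$$

We work below with the coordinates before scaling.

**Step 2 (Lower bound).** Give each coin coordinate a fair sign. Follow an optimal strategy for the player. Put a fair sign in $x_i^+$ when the choice is true, and in $x_i^-$ when it is false, leaving the other coordinate zero. Put a fair sign in $y_J$ if $J$ is satisfied, and zero otherwise. This martingale law attains $\Omega+\mathrm{OPT}$.

**Step 3 (Upper bound).** Fix any martingale law. Set a player variable to true exactly when $|x_i^+|\ge|x_i^-|$. Using fresh randomness, set a coin variable to true with probability $(1+x_i)/2$.

By the martingale property, each coin variable is fair conditional on all earlier coordinates and assignments. The optimal continuation value of the game, evaluated along these assignments, is therefore a supermartingale. The expected number of satisfied clauses is at most $\mathrm{OPT}$.

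Define $\eta_i=1-\mathbb Ex_i^2$ for a coin variable, and $\eta_i=1-\mathbb E[(x_i^+)^2+(x_i^-)^2]$ for a player variable. Each literal $\ell$ of $\xi_i$ satisfies

$$\mathbb E\big[T(\ell)\,\mathbf 1\{\ell\text{ is false}\}\big]\le\eta_i.$$

For a coin variable, the left side equals $\eta_i/4$. For a player variable, the false literal has

$$T=1-\max\{|x_i^+|,|x_i^-|\}\le1-(x_i^+)^2-(x_i^-)^2.$$

We also have

$$y_J^2\le\mathbf 1\{J\text{ is satisfied}\}+\sum_{\ell\in J}T(\ell)\,\mathbf 1\{\ell\text{ is false}\}.$$

The expected squared norm in $P$ is thus at most

$$\sum_i\omega_i^2(1-\eta_i)+\mathrm{OPT}+\sum_id_i\eta_i\le\Omega+\mathrm{OPT}.$$

This proves (11). In the two cases, $V(P)$ equals $\Omega+M$ or is at most $(1-\delta/(4q+1))(\Omega+M)$. A final polynomially bounded scaling gives a gap instance. ∎

### C.5 Proof of Theorem 4.1

Start from Proposition 4.6. If $\bar\alpha\ge4$, apply Lemma 4.5(a) with $A=\lfloor\bar\alpha/2\rfloor$. For sufficiently long inputs, $A\le N$ and $(2A)^{9/G}\le2$. The resulting instance has asymmetry at most $\bar\alpha$ and gap at least $c\,\bar\alpha\log N$. If $\bar\alpha<4$, the original instance already has these properties.

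Apply Lemma 4.4 with $L=128$. A yes-instance gives $W\ge1-e^{-1}>1/2$, and a no-instance gives $W\le C/\sqrt{\bar\alpha\log N}$. Since $m\le N^C$ with a universal exponent, the theorem follows. ∎

### C.6 Proof of Theorem 4.2

**Step 1 (Hardness).** Choose constant integers $G$ and $p$ such that

$$\tfrac12(1-9/G)>(1+4/p)\big(\tfrac12-\varepsilon\big).\tag{12}$$

By Proposition 4.7 and Lemma 4.5(b), it is PSPACE-hard to decide $G$-gap instances whose asymmetry is at most a constant $\alpha_1$. Let $N$ be a size bound, which we may take to be large.

Apply Lemma 4.5(a) with $A=N^p$. Then apply Lemma 4.4 with a constant $L\ge\alpha_1$ such that $e^{-L/128}\le\varepsilon$. In this step, constants may depend on $\varepsilon$. We obtain

$$\alpha(\mathcal U)\le2\alpha_1A\le K\le CN^3A\log(2A)\le A^{1+4/p},$$

and $m$ is polynomial in $K$. A yes-instance gives $W\ge1-\varepsilon$. By (12), for large $N$ a no-instance gives

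$$W\le CA^{-(1-9/G)/2}\le K^{-1/2+\varepsilon}.$$

**Step 2 (Reduction to a grid).** Let $W_h$ be the largest expected payoff over martingale laws on $\mathcal U\cap h\mathbb Z^K$. Clearly $W_h\le W$.

Take an optimal law on $\mathcal U$ and multiply its paths by $1-\eta$, where $0<\eta<1$. Round each coordinate to one of the two neighboring grid points, without bias and with independent randomness. The result is again a martingale difference sequence. It remains in $\mathcal U$ if $h\le\eta/\max_i\|a_i\|_1$.

The radius of $\mathcal U$ and the Lipschitz constant of the payoff on $\mathcal U$ are at most exponential in a polynomial of the input length. Thus, for any $j$, we can ensure $W_h\ge W-2^{-j}$ with $h=2^{-b}$, where $b$ is polynomial in $j$ and the input length.

**Step 3 (Polynomial space).** Compute $W_h$ by backward recursion on the tree of grid paths in a box containing $\mathcal U$. A leaf has its payoff as value if it lies in $\mathcal U$, and value $-\infty$ otherwise. The value of an internal node is the largest expected value of its children under a centered law. At most two atoms are needed.

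A depth-first evaluation stores polynomially many bits at each of $K$ levels. Rounding values to polynomial precision introduces errors that only add across levels. Hence $W$ can be computed to within $2^{-j}$ in space polynomial in $j$ and the input length. This decides the problem whenever the two cases in the theorem are disjoint. ∎

### C.7 Proof of Corollary 4.3

We may assume that $\varepsilon<1/2$. Take the hard instances of Theorem 4.2 with parameter $\varepsilon/2$ and $K$ large. By Step 2 of Appendix C.6, choose a grid of polynomial precision with $W_h\ge W-1/4$.

In a yes-instance, $W_h\ge1/2$. Taking expectations under an optimal martingale law on the grid shows that no hedge with capital $1/4$ covers the call on all grid paths.

In a no-instance, the assumed circuit covers the call with capital

$$K^{1/2-\varepsilon}\,K^{-1/2+\varepsilon/2}=K^{-\varepsilon/2}\le1/4.$$

The no-instances are therefore exactly those for which there exists a circuit of polynomial size that, with capital $1/4$, covers the call on every grid path in $\mathcal U$. Coverage on one path can be checked in polynomial time, so this is a $\Sigma_2^p$ condition. Since PSPACE is closed under complement and contains $\Sigma_2^p$, the two classes coincide. ∎
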